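# A Note on the Infinite Divisibility of the Non-Central Multivariate Gamma Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central $p$-variate gamma distribution with a non-singular associated covariance matrix $\Sigma$ is infinitely divisible exactly when $\Sigma^{-1}$ is an M-matrix up to sign changes. This condition is shown to remain necessary for every non-centrality matrix $\Delta$. If $\Sigma^{-1}$ is an irreducible M-matrix, then infinite divisibility holds for all small multiples of $\Delta$ if and only if $\Sigma^{-1}\Delta\Sigma^{-1}$ is non-negative wherever $\Sigma^{-1}$ vanishes. This decides in every dimension when the critical point found by Marcus and Rosen for bivariate shifted Gaussian squares exists. For non-singular Gaussian vectors of dimension at most three, the critical point is given in closed form. When the dimension is unrestricted, deciding whether a Gaussian vector with a given mean has infinitely divisible squares is coNP-hard.

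## 1. Introduction

The non-central $p$-variate gamma distribution $\Gamma_p(\alpha,\Sigma,\Delta)$ is specified, when it exists, by the Laplace transform (Lt)

$$L(T)=|I_p+\Sigma T|^{-\alpha}\operatorname{etr}\left(-T(I_p+\Sigma T)^{-1}\Delta\right),\qquad T=\operatorname{diag}(t_1,\dots,t_p),\ t_j\ge0. \tag{1.1}$$

Throughout, $\alpha>0$, the matrix $\Sigma$ is positive definite, and $\Delta$ is positive semi-definite of any rank. If $Y$ is $N_p(0,\Sigma)$-distributed, then the vector $\frac12(Y+\mu)^2$, with squares taken componentwise, has the Lt (1.1) with $\alpha=\frac12$ and $\Delta=\frac12\mu\mu^T$.

We call $L$ *infinitely divisible* (i.d.) if each positive power of $L$ is the Lt of a probability distribution on $[0,\infty)^p$. This includes the existence of the distribution. For $\Delta=0$, Griffiths [6] and Bapat [2] characterized this property. In Bapat's form the condition is

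$$S\Sigma^{-1}S\ \text{ is an M-matrix for some } S=\operatorname{diag}(\pm1,\dots,\pm1), \tag{1.2}$$

that is, the off-diagonal elements of $S\Sigma^{-1}S$ are non-positive.

Royen [13] recalls (1.2) as the condition for the central distribution to exist for all $\alpha$. For general $\Sigma$ he proves existence for $2\alpha>[(p-1)/2]$ by mixing non-central gamma distributions, whose non-centrality matrices can have full rank. These are taken from the non-central Wishart distribution, which requires $2\alpha\ge p-1$ or an integer $2\alpha\ge\operatorname{rank}\Delta$ (see [5], [10]). This suggests the question of what replaces (1.2) for a non-centrality matrix of arbitrary rank.

Earlier work seems to be confined to rank one, that is, to $(Y+s\mu)^2$ with real $s$. The vectors that are i.d. for *all* $s$ were characterized by Eisenbaum and Kaspi [4] for constant $\mu$, and by Marcus and Rosen [11] in general. For the remaining correlated bivariate vectors, Marcus and Rosen [12] proved by a long series analysis that there is a *critical point* $s_0\in(0,\infty)$: infinite divisibility holds exactly for $|s|\le s_0$. They could not extend this to $p=3$ and asked for a shorter proof that does not depend on the dimension. Kogan [8] gave an upper bound for the critical point in higher dimensions. She also asked whether a shift can produce infinite divisibility when (1.2) fails.

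The following section answers these questions. Theorem 1 shows that (1.2) is always necessary. Theorem 2 determines, for any rank, when a small non-centrality preserves infinite divisibility. Theorem 3 gives the exact critical point for a class of Gaussian vectors that covers all cases with $p\le3$. Theorem 4 shows that no efficiently checkable criterion covers all dimensions, unless $\mathrm P=\mathrm{NP}$.

## 2. Conditions for the Infinite Divisibility of the $\Gamma_p(\alpha,\Sigma,\Delta)$-Distribution

Set

$$K=(k_{ij})=\Sigma^{-1},\qquad \Omega=(\omega_{ij})=K\Delta K. \tag{2.1}$$

Since $T(I_p+\Sigma T)^{-1}=K-K(K+T)^{-1}K$, we have

$$L(T)=\text{const}\cdot|K+T|^{-\alpha}\operatorname{etr}\left((K+T)^{-1}\Omega\right). \tag{2.2}$$

**Theorem 1.** If (1.1) is i.d. for some $\alpha>0$ and some $\Delta$, then $\Sigma$ satisfies (1.2).

Replacing $(\Sigma,\Delta)$ by $(S\Sigma S,S\Delta S)$ leaves $L$ unchanged. If $\Sigma$ is block diagonal, then $L$ factorizes, and it is i.d. exactly when all factors are. It is therefore enough to treat irreducible M-matrices $K$.

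Let $\mathcal G$ be the graph on $\{1,\dots,p\}$ whose edges are the pairs $\{i,j\}$ with $\omega_{ij}<0$. For these edges put

$$q_{ij}=|\omega_{ij}|/|k_{ij}|\in(0,\infty],\qquad q=\max q_{ij}, \tag{2.3}$$

with $q=0$ if there are no edges. Let $\ell$ be the length of a longest cycle of $\mathcal G$, with $\ell=2$ if $\mathcal G$ is a forest.

**Theorem 2.** Let $K$ be an irreducible M-matrix. There is a value $\alpha^*=\alpha^*(\Sigma,\Delta)\in[0,\infty]$ such that (1.1) is i.d. if and only if $\alpha\ge\alpha^*$, and

$$2q\ \le\ \alpha^*\ \le\ \ell\sum_{\{i,j\}\in\mathcal G}q_{ij}. \tag{2.4}$$

In particular, $\alpha^*<\infty$ if and only if $\omega_{ij}\ge0$ whenever $k_{ij}=0$.

**Remark.** Taking powers of $L$ gives $\alpha^*(\Sigma,s\Delta)=s\,\alpha^*(\Sigma,\Delta)$ for $s>0$. So $\alpha^*<\infty$ means that, for any fixed $\alpha$, all small multiples of $\Delta$ give an i.d. distribution. For $p=2$ the two bounds coincide. The lower bound is the easy half of (2.4). It plays the role of the bound in [8], and no novelty is claimed for it in rank one.

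For $\Omega=hh^T$ let $P=\{i:h_i>0\}$ and $N=\{i:h_i<0\}$. Let $q_+$ and $q_-$ be the maxima of $h_ih_j/|k_{ij}|$ over the pairs $i\ne j$ in $P$ and in $N$ respectively. An empty maximum is $0$, and $0\cdot\infty=0$.

**Theorem 3.** If $K$ is an irreducible M-matrix and $\Omega=hh^T$, then

$$\alpha^*\le2\max\left(q,\sqrt{q_+q_-}\right). \tag{2.5}$$

Hence $\alpha^*=2q$ whenever $q_+q_-\le q^2$, and in particular whenever $P$ or $N$ has at most one element.

**Corollary.** Let $Y$ be $N_p(0,\Sigma)$-distributed and $\mu\in\mathbb R^p$. If (1.2) fails, then $(Y+\mu)^2$ is not i.d. If $K$ is an irreducible M-matrix and $h=K\mu$, then $(Y+s\mu)^2$ is i.d. exactly for $|s|\le s_0$, where $s_0\in[0,\infty]$ has the following properties.

(a) $s_0>0$ if and only if $k_{ij}\ne0$ for all pairs with $h_ih_j<0$.

(b) $s_0=\infty$ if and only if there is no such pair, as is known from [11].

(c) If $p\le3$, or more generally if $q_+q_-\le q^2$ for $\Omega=hh^T$, then

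$$s_0^2=\min\left\{\frac{k_{ij}}{2h_ih_j}:\ h_ih_j<0\right\},\qquad \min\emptyset=\infty. \tag{2.6}$$

For example, with $p=2$, unit variances and correlation $r>0$, the vector $(Y+\mu)^2$ is i.d. if and only if

$$r(1-r^2)+2(\mu_1-r\mu_2)(\mu_2-r\mu_1)\ge0 .$$

**Theorem 4.** Given $p$ and rational $\Sigma$ and $\mu$, it is coNP-hard to decide whether $(Y+\mu)^2$ is i.d.

**Proof of the corollary.** The first assertion is theorem 1. With $\alpha=\frac12$ and $\Delta=\frac12s^2\mu\mu^T$, the condition of theorem 2 reads $s^2\alpha^*(\Sigma,\mu\mu^T)\le1$. Apply (2.4) and theorem 3. For $p\le3$, one of the sets $P,N$ has at most one element. □

**Proof of theorem 1.** Infinite divisibility is preserved by marginalization, rescaling of coordinates, weak limits and exponential tilting. By (2.2), tilting adds a diagonal matrix to $K$ and leaves $\Omega$ unchanged.

Suppose that $L$ is i.d. and that (1.2) fails. Then the graph of $K$ has a cycle along which $\prod(-k_{ij})<0$. A shortest such cycle has no chord, because a chord would split it into two shorter cycles, one of them again with a negative product. Letting $k_{jj}\to\infty$ for all $j$ outside the cycle replaces $K$ and $\Omega$ by their principal submatrices on the cycle.

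If the cycle has more than three vertices, pass to the marginal distribution without one vertex $j$. This replaces $K$ by a Schur complement, in which the neighbours $i,l$ of $j$ are joined with $-k'_{il}=k_{ij}k_{jl}/k_{jj}$. The sign of the product is unchanged. In this way we reach $p=3$ with $k_{12}k_{13}k_{23}>0$. After rescaling and sign changes, $k_{12}=k_{13}=k_{23}=1$.

Let $e=(1,1,1)^T$. Tilting gives $K=\varepsilon_0I_3+ee^T$ for some large $\varepsilon_0$. The Lt of the sum of the three coordinates is then analytic on $(-\varepsilon_0,\infty)$. By Landau's theorem on Laplace transforms of positive measures, it converges on this interval. So we may tilt further to $K=\varepsilon I_3+ee^T$ for any $\varepsilon>0$, with a fixed $\Omega$.

Now all off-diagonal elements of $\Sigma$ equal $\sigma=-1/(\varepsilon(\varepsilon+3))$, and $\Delta=\Sigma\Omega\Sigma$. By (1.1), the joint cumulant of the three coordinates is

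$$\sigma^2\left(2\alpha\sigma+e^T\Delta e-\operatorname{tr}\Delta\right)\le\sigma^2\left(2\alpha\sigma+\frac{e^T\Omega e}{(\varepsilon+3)^2}\right),$$

which is negative for small $\varepsilon$. For an i.d. distribution on $[0,\infty)^3$, this cumulant is the integral of $x_1x_2x_3$ against the Lévy measure. This is a contradiction. □

The remaining proofs use the Lévy measure directly. For an M-matrix $K$ write $K=D-J$, where $D=\operatorname{diag}(d_1,\dots,d_p)$ and $J$ has non-negative elements. Thus $J_{ij}=|k_{ij}|$ for $i\ne j$, while the values $J_{ii}\ge0$ may be chosen freely. With $Z=\operatorname{diag}(z_1,\dots,z_p)$ define

$$\Lambda=-\log|I_p-JZ|=\sum_{n\ge1}\frac{\operatorname{tr}(JZ)^n}{n},\qquad R=(Z^{-1}-J)^{-1}=\sum_{n\ge0}Z(JZ)^n, \tag{2.7}$$

$$\Psi=\alpha\Lambda+\operatorname{tr}(\Omega R). \tag{2.8}$$

The series (2.7) are the familiar sums over closed and open walks (see [9], and [3] for the associated densities of local times). We write $f\succeq g$ if the power series $f-g$ has non-negative coefficients.

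For $V\subseteq\{1,\dots,p\}$, let the linear operator $B_V$ keep the monomials containing exactly the variables $z_j$, $j\in V$, and replace each $z_j^n$ in them by $x_j^{n-1}/(n-1)!$. The resulting series converge absolutely for all $x$, so the variables can be transformed one after another.

**Lemma 1.** If $K$ is an M-matrix, then $L$ is i.d. if and only if $B_V\Psi\ge0$ on $(0,\infty)^V$ for every $V$ with $|V|\ge2$. In particular, $\Psi\succeq0$ is sufficient, and non-negativity of the coefficient of each product $\prod_{j\in V}z_j$ is necessary.

**Proof.** With $z_j=(d_j+t_j)^{-1}$, formula (2.2) gives

$$\log L=\text{const}+\alpha\sum_j\log z_j+\Psi(z).$$

Since $K$ is positive definite and $J$ is non-negative, $D^{-1}J$ has spectral radius below one. So the series converge absolutely for all $t_j\ge0$. Also, $z_j^n$ is the Lt of $e^{-d_jx_j}x_j^{n-1}/(n-1)!$. Hence

$$\log L=\int(e^{-t\cdot x}-1)\,\Pi(dx)$$

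for a signed measure $\Pi$ that is positive on the coordinate axes. For $|V|\ge2$, it has the density $e^{-d\cdot x}B_V\Psi$ on the face where exactly the coordinates in $V$ are positive. The representation is unique, because $x_j\Pi(dx)$ has the Lt $-\partial\log L/\partial t_j$. By the Lévy–Khintchine formula, $L$ is i.d. exactly when $\Pi\ge0$. The last assertion follows by letting $x\to0$. □

The next lemma compares the densities of walks that start at neighbouring vertices. Choose $J$ with zero diagonal. Let $V$, $|V|\ge2$, be connected in the graph of $J$, and fix $x\in(0,\infty)^V$. Then $B_V\Lambda>0$, and we define $\rho_{ij}=\rho_{ji}\ge0$ by

$$B_VR_{ij}=\sqrt{x_ix_j}\,\rho_{ij}\,B_V\Lambda,\qquad i,j\in V. \tag{2.9}$$

From $R_{ii}=z_i+z_i^2\,\partial\Lambda/\partial z_i$ it follows that $\rho_{ii}=1$.

**Lemma 2.** Let $i,k\in V$ with $J_{ik}>0$, and define $\theta=\theta_{ik}\in(0,1)$ by

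$$\theta^{-1}-\theta=2/u,\qquad u=2J_{ik}\sqrt{x_ix_k}. \tag{2.10}$$

Then $\rho_{ij}\ge\theta\rho_{kj}$ for all $j\in V$. In particular, $\theta\le\rho_{ik}\le\theta^{-1}$.

**Proof.** In this proof $I_0$ and $I_1=I_0'$ denote modified Bessel functions. We first show that the derivatives $m_n=I_0^{(n)}(u)$ satisfy

$$\theta\le m_{n+1}/m_n\le\theta^{-1},\qquad n\ge0. \tag{2.11}$$

For even $n$ we have

$$m_n=\frac2\pi\int_0^1t^n\cosh(ut)\,(1-t^2)^{-1/2}dt,$$

and for odd $n$ the same holds with $\sinh$. So $m_{n+1}/m_n$ is an average of $t\tanh(ut)$ for even $n$ and of $t\coth(ut)$ for odd $n$. Both functions increase on $(0,1]$ and are at most $\coth u\le1+1/u\le\theta^{-1}$.

For even $n$, the additional increasing weight $t^n$ raises the average, so $m_{n+1}/m_n\ge m_1/m_0$. For odd $n$, the Cauchy–Schwarz inequality gives $m_{n+1}/m_n\ge m_n/m_{n-1}$. Finally, the known bound (see [1])

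$$I_1(u)/I_0(u)\ge u/\left(1+\sqrt{1+u^2}\right)=\theta$$

completes the proof of (2.11).

Now put $z_l=0$ for $l\notin V$. With $U=V\setminus\{i,k\}$ and $R^U=(Z_U^{-1}-J_{UU})^{-1}$, define

$$a=J_{iU}R^UJ_{Ui},\qquad b=J_{kU}R^UJ_{Uk},\qquad c=J_{ik}+J_{iU}R^UJ_{Uk},$$

and $\zeta_i=z_i/(1-az_i)$, $\zeta_k=z_k/(1-bz_k)$. Block inversion yields

$$\begin{pmatrix}R_{ij}\\R_{kj}\end{pmatrix}=\frac1{1-c^2\zeta_i\zeta_k}\begin{pmatrix}\zeta_i&c\zeta_i\zeta_k\\c\zeta_i\zeta_k&\zeta_k\end{pmatrix}\begin{pmatrix}\psi_i\\\psi_k\end{pmatrix}. \tag{2.12}$$

Here $\psi_l=(J_{lU}R^U)_j$ if $j\in U$, and $\psi_l=\delta_{lj}$ if $j\in\{i,k\}$. The series $a,b,c,\psi_i,\psi_k$ have non-negative coefficients and contain only the variables in $U$.

Transform the two variables $z_i,z_k$, dropping the monomials in which one of them is missing. This sends $\zeta_i^{n+1}$ to $e^{ax_i}x_i^n/n!$, and similarly for $\zeta_k$. Put $E=c\,e^{ax_i+bx_k}$ and $v=2c\sqrt{x_ix_k}$. Expanding the geometric series in (2.12), we obtain

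$$\frac{R_{ij}}{\sqrt{x_i}}\mapsto E\left(I_1(v)\frac{\psi_i}{\sqrt{x_k}}+I_0(v)\frac{\psi_k}{\sqrt{x_i}}\right),\qquad \frac{R_{kj}}{\sqrt{x_k}}\mapsto E\left(I_0(v)\frac{\psi_i}{\sqrt{x_k}}+I_1(v)\frac{\psi_k}{\sqrt{x_i}}\right).$$

Since $v-u\succeq0$, Taylor expansion at $u$ and (2.11) give $I_1(v)\succeq\theta I_0(v)$ and $I_0(v)\succeq\theta I_1(v)$. So the first series dominates $\theta$ times the second, coefficient by coefficient. Transforming the variables in $U$ gives $\rho_{ij}\ge\theta\rho_{kj}$. The last assertion consists of the cases $j=k$ and $j=i$. □

**Proof of theorem 2.** Choose $J$ with zero diagonal. The existence of $\alpha^*$ follows from lemma 1 and $\Lambda\succeq0$.

Let $\omega_{ij}<0$. If $J_{ij}>0$, the coefficient of $z_iz_j$ in $\Psi$ is $\alpha J_{ij}^2+2\omega_{ij}J_{ij}$, so $\alpha^*\ge2q_{ij}$. If $J_{ij}=0$, let $V$ be the vertex set of a shortest path from $i$ to $j$ in the graph of $J$. This path has no chord and at least three vertices. Hence the coefficient of $\prod_{l\in V}z_l$ is $2\omega_{ij}$ times the product of the elements of $J$ along the path. It is negative for every $\alpha$, so $\alpha^*=\infty$.

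For the upper bound we may assume that all $q_{ij}$ are finite. If $V$ is not connected in the graph of $J$, then $B_V\Psi=0$. Otherwise fix $x$. In the subgraph of $\mathcal G$ induced on $V$, choose a spanning forest $\mathcal F$ of maximal weight for the weights $\theta_{ij}$.

Let $C_{ij}$ be the product of the weights along the path from $i$ to $j$ in $\mathcal F$, with $C_{ii}=1$, and with $C_{ij}=0$ if there is no such path. This is the probability that $i$ and $j$ remain connected when the edges of $\mathcal F$ are kept independently with their weights as probabilities. Therefore $C$ is positive semi-definite. Repeated application of lemma 2 gives $\rho_{ij}\ge C_{ij}$ for all $i,j\in V$.

If $i,j\in V$ form an edge of $\mathcal G$, their path in $\mathcal F$ has at most $\ell-1$ edges. By the maximality of $\mathcal F$, each of them has weight at least $\theta=\theta_{ij}$. So, by (2.10),

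$$\rho_{ij}-C_{ij}\le\theta^{-1}-\theta^{\ell-1}=\frac{1-\theta^\ell}{1-\theta^2}\left(\theta^{-1}-\theta\right)\le\frac{\ell}{2J_{ij}\sqrt{x_ix_j}}.$$

All other pairs have $\omega_{ij}\ge0$. Consequently,

$$\frac{B_V\Psi}{B_V\Lambda}=\alpha+\sum_{i,j\in V}\omega_{ij}\rho_{ij}\sqrt{x_ix_j}\ \ge\ \alpha+\sum_{i,j\in V}\omega_{ij}C_{ij}\sqrt{x_ix_j}-\ell\sum_{\{i,j\}\in\mathcal G}q_{ij}. \tag{2.13}$$

The sum containing $C$ is non-negative by Schur's product theorem. Lemma 1 completes the proof. □

**Proof of theorem 3.** Let $Q=\max(q,\sqrt{q_+q_-})$. By theorem 2 we may assume $0<Q<\infty$. Suppose first that $q_+$ and $q_-$ are finite. Choose $A,B>0$ with $AB=Q$, $A^2\ge q_+$ and $B^2\ge q_-$. Put $w_i=h_i/A$ on $P$, $w_i=-h_i/B$ on $N$, and $w_i=0$ elsewhere.

Then $0\le w_iw_j\le J_{ij}$ for $i\ne j$. With the choice $J_{ii}=w_i^2$, the matrix $J_0=J-ww^T$ has non-negative elements. Let $\Lambda_0,R_0$ be the series (2.7) for $J_0$, and put

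$$y_+=\sum_{i\in P}w_i(R_0w)_i\succeq0,\qquad y_-=\sum_{i\in N}w_i(R_0w)_i\succeq0.$$

The formulas for a perturbation of rank one give

$$\Lambda=\Lambda_0-\log(1-y_+-y_-),\qquad h^TRh=h^TR_0h+\frac{(Ay_+-By_-)^2}{1-y_+-y_-}.$$

Since $h_ih_j\ge-Qw_iw_j$, we have $h^TR_0h\succeq-Q(y_++y_-)$. For $\alpha=2Q$ this leads to

$$\Psi\succeq-2Q\log(1-y_+-y_-)-Q(y_++y_-)+\frac{(Ay_+-By_-)^2}{1-y_+-y_-}. \tag{2.14}$$

The linear part of the right side is $Q(y_++y_-)$. For $m+n\ge2$, the coefficient of $y_+^my_-^n$ is

$$\frac{(m+n-2)!}{m!\,n!}\left(A^2m(m-1)+B^2n(n-1)-2AB(m-1)(n-1)\right).$$

The bracket is at least $(A(m-1)-B(n-1))^2$ if $m,n\ge1$, and it is positive if $mn=0$. Thus $\Psi\succeq0$, and lemma 1 applies.

In the remaining case, one of $q_+,q_-$ is infinite and the other is zero. Subtract a small $\varepsilon>0$ from all off-diagonal elements of $K$, keeping $h$. Then $q$ does not increase, the infinite value becomes finite, and the zero value remains zero. So $\alpha=2Q$ gives an i.d. distribution, and we let $\varepsilon\to0$. □

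**Proof of theorem 4.** It is NP-complete to decide whether a graph $H$ has $n\ge2$ pairwise non-adjacent vertices [7]. Let $P$ be the vertex set of $H$, let $N$ be a set of $n$ further indices, and let $p=|P|+n$. Define a symmetric matrix $J$ by setting $J_{ij}=1$ if $i,j\in P$ are equal or adjacent, or if one index is in $P$ and the other in $N$. All other elements are zero. Put

$$K=(p+1)I_p-J,\qquad \Omega=hh^T,\qquad\alpha=2n-1,$$

where $h_i=1$ on $P$ and $h_i=-1$ on $N$.

We show that $L$ is i.d. if and only if $H$ has no $n$ pairwise non-adjacent vertices. This proves the theorem, since up to a change of scale $L^{1/(2\alpha)}$ is the Lt of the squares of a Gaussian vector with covariance matrix $(\alpha K)^{-1}$ and mean $(\alpha K)^{-1}h$.

Let $a$ be the sum of all elements of $(Z_P^{-1}-J_{PP})^{-1}$, and let $b=\sum_{j\in N}z_j$. Let $\Lambda_P$ be the series $\Lambda$ for $J_{PP}$. Then $\Lambda=\Lambda_P-\log(1-ab)$ and $h^TRh=(a+b-2ab)/(1-ab)$, so

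$$\Psi=\alpha\Lambda_P+b+\sum_{m\ge1}a^m\left(b^{m-1}+b^{m+1}-\frac{2(m-n)+1}{m}\,b^m\right). \tag{2.15}$$

If $V$ consists of $N$ and $n$ pairwise non-adjacent vertices of $H$, the coefficient of $\prod_{j\in V}z_j$ is $-(n!)^2/n$. So in this case $L$ is not i.d.

Now suppose that there are no such vertices. If $V\subseteq P$, then clearly $B_V\Psi\ge0$. Otherwise let $s=|V\cap N|\ge1$ and $\beta_m=B_{V\cap N}(b^m)$. Transforming only the variables in $N$ turns (2.15) into

$$\beta_1+\sum_{m\ge1}\gamma_ma^m,\qquad\gamma_m=\beta_{m-1}+\beta_{m+1}-\frac{2(m-n)+1}{m}\beta_m. \tag{2.16}$$

By lemma 1 it suffices to show that this series in the variables of $P$ has non-negative coefficients.

Let $\Phi(t)=\sum_{k\ge0}t^k/(k!(k+1)!)$. For $\xi$ uniform on the unit sphere of $\mathbb R^4$ and $y\in\mathbb R^4$, we have $\mathbb E e^{2y\cdot\xi}=\Phi(|y|^2)$. Put $W=\sum_{j\in V\cap N}\sqrt{x_j}\,\xi_j$ with independent copies $\xi_j$. Since $W$ is rotation invariant,

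$$\sum_m\beta_m\frac{t^m}{m!}=t^s\prod_{j\in V\cap N}\Phi(tx_j)=t^s\,\mathbb E\,\Phi(t|W|^2).$$

So $\beta_m=0$ for $m<s$, and $\beta_m=m!\,\mathbb E|W|^{2k}/(k!(k+1)!)$ for $k=m-s\ge0$. For $k\ge1$ the Cauchy–Schwarz inequality yields

$$\beta_{m-1}\beta_{m+1}\ge\frac{(m+1)k}{m(k+2)}\beta_m^2\ge\frac km\beta_m^2,\qquad\text{hence}\qquad m\gamma_m\ge\left(2\sqrt{km}-2(m-n)-1\right)\beta_m.$$

The last bracket is non-negative. Indeed, if $s<n$, then $\sqrt{km}\ge k\ge m-n+1$, and if $s=n$, then $km\ge k(k+2)\ge(k+\frac12)^2$. Also $\gamma_m\ge0$ for all $m<n$.

Thus the only $\gamma_m$ that can be negative is $\gamma_n=\beta_{n+1}-\beta_n/n$, in the case $s=n$. If it is negative, then

$$\gamma_{n-1}=\beta_n,\qquad\gamma_n\ge-\frac{\beta_n}n,\qquad\gamma_{n+1}\ge\beta_n-\frac{3\beta_{n+1}}{n+1}\ge\frac{\beta_n}2 .$$

It remains to prove

$$a^{n-1}+\tfrac12a^{n+1}\succeq\tfrac1na^n. \tag{2.17}$$

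Fix a monomial $\prod_{i\in P}z_i^{\kappa_i}$. Replace each vertex $i$ of $H$ by a clique of $\kappa_i$ copies, and join copies of adjacent vertices. The new graph again has no $n$ pairwise non-adjacent vertices. Let $c_m$ count the ordered $m$-tuples of non-empty directed paths that partition its vertex set. The coefficient of the monomial in $a^m$ is $c_m/\prod\kappa_i!$.

Each $n$-tuple contains $r=\sum\kappa_i-n$ edges. We may assume $r\ge0$, since otherwise $c_n=0$. Cutting one edge and listing the two pieces consecutively gives an $(n+1)$-tuple. The original tuple and the edge are recovered from the position of the first piece, so $rc_n\le nc_{n+1}$.

In every $n$-tuple, two paths have adjacent last vertices. Choose such a pair and append the second path, reversed, to the first. The original tuple is recovered from the new edge and the position of the removed path, so $c_n\le n(r+1)c_{n-1}$. Together these inequalities give

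$$c_{n-1}+\tfrac12c_{n+1}\ge\frac{c_n}{n}\left(\frac1{r+1}+\frac r2\right)\ge\frac{c_n}n$$

for every integer $r\ge0$. This proves (2.17). □

**Some further remarks.** Formula (2.6) does not extend to all vectors with $p=4$. If $H$ consists of two isolated vertices and $n=2$, the construction above has $q=1$, but $\alpha=3$ does not give infinite divisibility.

The upper bound in (2.4) is attained in every dimension. Let the graph of the M-matrix $K$ be a tree, and let $\Delta=\Sigma$. Then $\Omega=K$, and the bound equals $2(p-1)$. Take $V=\{1,\dots,p\}$ and $J$ with zero diagonal. A closed walk through all vertices has at least $2(p-1)$ steps, so $B_V\operatorname{tr}(JR)\ge2(p-1)B_V\Lambda$. Letting $x\to0$ in the equality of (2.13) gives $\alpha^*=2(p-1)$. I do not know whether $\alpha^*\le2(p-1)q$ always holds under the assumptions of theorem 2.

Theorem 2 also enlarges the known domain of existence. Under (1.2), existence for $2\alpha\ge1$ and $\operatorname{rank}\Delta=1$ was noted in [14]. If all off-diagonal elements of $\Sigma^{-1}$ are negative, then (2.4) shows that for each $\alpha>0$ the $\Gamma_p(\alpha,\Sigma,\Delta)$-distribution exists for all sufficiently small $\Delta$, whatever their rank. For $p\ge2$ and $2\alpha<1$, the corresponding Wishart distribution does not exist.
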